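\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm,amsfonts}
\usepackage{indentfirst}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\cR}{\mathcal R}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\Cp}{\mathbb C_+}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf Convergence or a Cauchy Law: Discretizing Delayed Stochastic Hamiltonian Systems at Almost Every Control Weight}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Delayed linear forward-backward stochastic differential equations (D-FBSDEs) can be decoupled by discretizing time, solving a Riccati recursion and refining the mesh. The recursion keeps running when the continuous equations have no solution, and we ask what it then computes. We answer for the Hamiltonian D-FBSDEs of LQ control with positive delay, constant coefficients and possibly indefinite weights, for almost every shift $R+\lambda I$ of the control weight, under successive halving of the mesh. Firstly, we solve the Riccati equations for complex $\lambda$ and obtain polynomial bounds on the error and on the degree of the discrete solution. Secondly, we show that for a fixed equation the computed costs follow, in logarithmic density, a possibly degenerate Cauchy law. Its centre and width are given by a boundary value of the complex Riccati solution. Finally, if the state coefficient of the noise is invertible, we prove that the computed initial costates converge for all initial states exactly when the D-FBSDEs are solvable for all initial states, and that the limit is then correct. The exceptional weights cannot be removed: in an explicit example the scheme converges although no solution exists.
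\end{abstract}

\section{Introduction}

When a controller receives the state with a delay, the Hamiltonian system of a stochastic linear quadratic (LQ) problem contains delayed conditional expectations. Riccati equations which decouple such systems were found in \cite{ZLXF} in discrete time and in \cite{ZX} in continuous time. Indefinite weights in discrete time were treated in \cite{NYZZ}. Ma, Xu and Zhang \cite{MXZ} proposed to pass from one setting to the other: one discretizes the D-FBSDEs, solves them by backward induction, and lets the step tend to zero. Their result assumes that the limiting Riccati equations have a solution along which a certain matrix remains invertible.

This assumption cannot be tested by running the induction. On each mesh, the discrete Riccati recursion is solvable for all but finitely many shifts of the control weight, whether or not the continuous equations have a solution. It is therefore natural to ask what the method produces without the assumption, and whether its output reveals solvability.

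The convergence results that we know for coupled FBSDEs do not address this question, since their hypotheses ensure solvability. In the delay-free case, \cite{BZ} assumes weak coupling or monotonicity, and the recent paper \cite{XZ} assumes a contraction condition. In \cite{Peng,JW}, blow-up times of Riccati equations are used to locate eigenvalues of stochastic Hamiltonian systems, without delay or discretization.

The link between Cauchy laws and analytic self-maps of the upper half-plane, called Herglotz functions, is classical \cite{Letac,AW}. The value distribution theory of Breimesser and Pearson \cite{BP}, see also \cite{Remling}, shows that if such functions converge in the half-plane, then their real values have Cauchy limits \emph{after averaging over the argument}. At a fixed argument, Cauchy frequencies are known for the approximants of certain divergent limit periodic continued fractions \cite{BM}. We use the Poisson integral argument of \cite{Letac,AW} and the second moment method familiar from almost sure central limit theorems \cite{LP}.

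We consider Hamiltonian D-FBSDEs with delay $h>0$, constant coefficients and symmetric weights $Q$, $R+\lambda I$, $H$, in any dimension and on any horizon. With $N$ steps, the scheme returns the initial costate $K_N(\lambda)x_0$. For complex $\lambda$ the continuous equations are solvable, and the corresponding matrix has a complex boundary value $K(\lambda)$ at almost every real $\lambda$. We prove two results for almost every fixed $\lambda$, along $N=2^jN_0$.
\begin{itemize}
\item The numbers $x_0'K_N(\lambda)x_0$ are distributed, in logarithmic density in $j$, according to the Cauchy law with centre $x_0'\re K(\lambda)x_0$ and width $x_0'\im K(\lambda)x_0\ge0$ (Theorem \ref{thm1}). No averaging over $\lambda$ is involved.
\item If the state coefficient $\bar A$ of the noise is invertible, then $K_N(\lambda)$ converges exactly when $\im K(\lambda)=0$, and exactly when the D-FBSDEs are solvable for every $x_0$ (Theorem \ref{thm2}).
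\end{itemize}
Both proofs depend on the delay, which reduces the Riccati equations to finitely many linear problems.

Section 2 states the problem, and Section 3 proves the two theorems. Section 4 treats two LQ problems. Section 5 concludes, and the Appendices construct the stochastic solutions.

Notation: $M'$ is the transpose, $M^*$ the conjugate transpose, and $\im M=(M-M^*)/2i$. We write $z=\lambda+i\eps$ and $\Cp=\{z:\eps>0\}$. The augmented filtration of a scalar Brownian motion $w$ is $\mathcal F_t$, which is trivial for $t\le0$. Processes are square integrable and may be complex valued. $\Var$ denotes total variation on $\mathbb R$, and $c,C$ are positive constants. The variable $\zeta$ has density $1/(\pi(1+y^2))$. For $\im\omega\ge0$, $\mathcal C_\omega$ is the law of $\re\omega+\zeta\im\omega$.

\section{Problem Formulation}

Let $T,h>0$. Let $A,\bar A\in\mathbb R^{n\times n}$ and $B,\bar B\in\mathbb R^{n\times m}$, and let $Q,H,R$ be real symmetric matrices of any signature. For $z\in\mathbb C$ we study
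\begin{equation}\label{fb}
\begin{aligned}
dx&=(Ax+Bu)dt+(\bar Ax+\bar Bu)dw, & x(0)&=x_0,\\
dp&=-(A'p+\bar A'q+Qx)dt+q\,dw, & p(T)&=Hx(T),\\
0&=(R+z)u(t)+E[B'p(t)+\bar B'q(t)|\mathcal F_{t-h}].
\end{aligned}
\end{equation}
Here $x,p,q$ are adapted, and $u$ belongs to the Hilbert space $\mathcal U$ of $\mathcal F_{t-h}$-adapted processes. For real $z=\lambda$, the solutions are the stationary points of the cost
\[
E\Big[\int_0^T\big(x'Qx+u'(R+\lambda)u\big)dt+x(T)'Hx(T)\Big].
\]
This is the system of \cite[Section 4]{MXZ} without sign conditions.

Put $\delta=T/N$, $t_k=k\delta$, $d=\lceil h/\delta\rceil$ and $\hat A=I+\delta A$. Let $\Delta w_k=w(t_{k+1})-w(t_k)$, and let $\mathcal G_k=\sigma(\Delta w_0,\dots,\Delta w_{k-1})$, trivial for $k\le0$. The discretized equations are
\begin{equation}\label{dfb}
\begin{aligned}
x_{k+1}&=\hat Ax_k+\delta Bu_k+(\bar Ax_k+\bar Bu_k)\Delta w_k,\\
p_k&=\hat A'E[p_{k+1}|\mathcal G_k]+\delta(\bar A'q_k+Qx_k),\qquad p_N=Hx_N,\\
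q_k&=\delta^{-1}E[\Delta w_kp_{k+1}|\mathcal G_k],\\
0&=(R+z)u_k+E[B'p_{k+1}+\bar B'q_k|\mathcal G_{k-d}],
\end{aligned}
\end{equation}
with $u_k$ measurable for $\mathcal G_{k-d}$. When $h=d\delta$ this is the scheme of \cite[Lemma 3.1]{MXZ}, with the index of $p$ shifted by one. We write its Riccati recursion \cite{ZLXF,NYZZ,MXZ} in terms of two matrices. With $S_N=P_N=H$ and $k^+=\min(k+d,N)$, it reads
\begin{align}
\cR_k&=R+z+\bar B'P_{k+1}\bar B+\delta B'S_{k+1}B,\nonumber\\
L_k&=B'S_{k+1}\hat A+\bar B'P_{k+1}\bar A,\nonumber\\
S_k&=\hat A'S_{k+1}\hat A+\delta(Q+\bar A'P_{k+1}\bar A-L_k'\cR_k^{-1}L_k),\label{dS}\\
P_k&=(\hat A')^{k^+-k}S_{k^+}\hat A^{k^+-k}
+\delta\sum_{l=k}^{k^+-1}(\hat A')^{l-k}(Q+\bar A'P_{l+1}\bar A)\hat A^{l-k}.\label{dP}
\end{align}
The output is $K_N(z):=S_0$. By Lemma \ref{lem2} below, $p_0=K_N(z)x_0$, and $x_0'K_N(\lambda)x_0$ is the stationary value of the discrete cost.

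In continuous time it is convenient to linearize the Riccati equations. With $t^+=\min(t+h,T)$, consider the matrix equations
\begin{equation}\label{fr}
\begin{aligned}
\dot X&=AX+BU, & X(T)&=I,\\
\dot Y&=-A'Y-QX-\bar A'PV, & Y(T)&=H,\\
0&=(R+z)U+B'Y+\bar B'PV, & V&=\bar AX+\bar BU,
\end{aligned}
\end{equation}
and, with $S=YX^{-1}$,
\begin{equation}\label{P}
P(t)=e^{A'(t^+-t)}S(t^+)e^{A(t^+-t)}+\int_t^{t^+}e^{A'(s-t)}\big(Q+\bar A'P(s)\bar A\big)e^{A(s-t)}ds.
\end{equation}
A \emph{frame at $z$} is a continuous solution $(P,X,Y,U)$ of (\ref{fr})--(\ref{P}) on $[0,T]$, real if $z$ is real, such that $X(t)$ is invertible for $h\le t\le T$. Put $\cR=R+z+\bar B'P\bar B$ and $L=B'S+\bar B'P\bar A$. Wherever $X$ and $\cR$ are invertible, we have $U=-\cR^{-1}LX$ and
\begin{equation}\label{ric}
-\dot S=A'S+SA+Q+\bar A'P\bar A-L'\cR^{-1}L.
\end{equation}
Thus (\ref{P})--(\ref{ric}) are the Riccati equations of \cite{MXZ}, where $L'\cR^{-1}L$ is denoted by $P(t,t)$.

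\medskip
\noindent\textbf{Problem.} Fix $N_0\ge1$ and put $N_j=2^jN_0$. Describe the sequence $K_{N_j}(\lambda)$ without assuming that (\ref{fb}) or (\ref{ric}) is solvable.

\section{The Limit of the Discretization}

We proceed in three steps. First we solve the equations for $z\in\Cp$. Then we prove two polynomial bounds, which give the Cauchy law. At last we determine when this law is degenerate.

Put $\nu=\lceil T/h\rceil$ and $T_j=\max(T-jh,0)$. We call the intervals $\cI_j=[T_{j+1},T_j]$, $0\le j<\nu$, \emph{windows}.

If all $\cR_k$ are invertible, define for $k\ge l$
\[
X_l^l=I,\quad U_k^l=-\cR_k^{-1}L_kX_k^l,\quad X^l_{k+1}=\hat AX_k^l+\delta BU_k^l,
\]
and $Y_k^l=S_kX_k^l$, $V_k^l=\bar AX_k^l+\bar BU_k^l$. By (\ref{dS}),
\begin{equation}\label{dfr}
\begin{aligned}
Y_k^l&=\hat A'Y_{k+1}^l+\delta(QX_k^l+\bar A'P_{k+1}V_k^l),\qquad Y_N^l=HX_N^l,\\
0&=(R+z)U_k^l+B'Y_{k+1}^l+\bar B'P_{k+1}V_k^l.
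\end{aligned}
\end{equation}
Differentiating $X^*Y$, and telescoping $X_k^{l*}Y_k^l$, we obtain
\begin{align}
(X^*Y)(t)&=H+\int_t^T\big(X^*QX+U^*(R+z)U+V^*PV\big)ds,\label{en}\\
S_l&=X_N^{l*}HX_N^l+\delta\sum_{k=l}^{N-1}\big(X_k^{l*}QX_k^l+U_k^{l*}(R+z)U_k^l+V_k^{l*}P_{k+1}V_k^l\big).\label{den}
\end{align}
Both identities also hold with $'$ in place of $*$.

\begin{lemma}\label{lem1}
For $z\in\Cp$ there is a frame, holomorphic in $z$, with $X$ invertible on all of $[0,T]$. Moreover all $\cR_k$ are invertible. The matrices $P,S,P_k,S_k$ are symmetric and have nonnegative imaginary parts, and
\begin{equation}\label{imen}
(X^*\,\im S\,X)(t)=\im(X^*Y)(t)=\int_t^T\big(\eps U^*U+V^*\,\im P\,V\big)ds.
\end{equation}
Finally, $V(t,iy)\to\bar Ae^{A(t-T)}$ as $y\to+\infty$.
\end{lemma}

\begin{proof}
Suppose that $P$ has been constructed on $[T_j,T]$ with the stated properties. For $j=0$ this only means $P(T)=H$. Then $\im\cR\ge\eps I$, so $|\cR^{-1}|\le1/\eps$. Hence (\ref{fr}) is a regular linear system on $[T_j,T]$, and (\ref{en}) gives the second equality in (\ref{imen}).

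If $X(t)\xi=0$, this equality forces $U\xi=0$ on $[t,T]$. Then $\xi=X(T)\xi=e^{A(T-t)}X(t)\xi=0$. So $S$ is defined on $[T_j,T]$ and $\im S\ge0$. It is symmetric by the transposed form of (\ref{en}). Now (\ref{P}) is a linear Volterra equation for $P$ on $[T_{j+1},T]$. Its Picard iterates preserve symmetry, holomorphy and nonnegativity of the imaginary part. This completes the induction.

For $z=iy\to i\infty$, if $P$ stays bounded on $[T_j,T]$, then $\cR^{-1}\to0$, $U\to0$ and $X\to e^{A(t-T)}$ uniformly there. So $S$ stays bounded, and so does $P$ on the next window. This proves the last assertion. The discrete assertions follow by backward induction from $\im\cR_k\ge\eps I$, (\ref{den}) and (\ref{dP}).
\end{proof}

We define $K(z)=S(0,z)$ on $\Cp$, and $K(\lambda)=\lim_{\eps\downarrow0}K(\lambda+i\eps)$ when this limit is finite.

Recall that the quotients of bounded holomorphic functions on $\Cp$ form a field, the functions of \emph{bounded type}. It contains the holomorphic functions with nonnegative imaginary part. Each nonzero member has a finite nonzero vertical limit at almost every real point \cite[Chapter 2]{Duren}. By polarization, the entries of $S(t,\cdot)$ and $P(t,\cdot)$ are of bounded type. In particular $K(\lambda)$ exists almost everywhere.

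\begin{lemma}\label{lem2}
\begin{enumerate}
\item[(i)] Given a frame at $z\in\mathbb C$ and $\xi\in\mathbb C^n$, system (\ref{fb}) with $x_0=X(0)\xi$ has a solution such that $(Ex,Ep,Eu)=(X\xi,Y\xi,U\xi)$.
\item[(ii)] For real $\lambda$ outside a countable set, (\ref{fb}) has at most one solution. For these $\lambda$ and every $N$, all $\cR_k$ are invertible and (\ref{dfb}) has a unique solution, with $p_0=K_N(\lambda)x_0$.
\item[(iii)] If (\ref{fb}) has a solution for some real $\lambda$ and $x_0$, then $x_0'\im K(\lambda+i\eps)x_0\to0$ as $\eps\downarrow0$.
\item[(iv)] For almost every $\lambda$, the limit $X(0,\lambda+i0)$ is finite, and $V(t,\lambda+i0)$ is finite and invertible for almost every $t$, provided $\det\bar A\ne0$.
\end{enumerate}
\end{lemma}

The proof is given in the Appendices. The second step begins with an error bound which deteriorates only polynomially near the real axis.

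\begin{lemma}\label{lem3}
There is $\beta>0$, depending only on $\nu$, such that on every bounded subset of $\Cp$
\[
|K_N(z)-K(z)|\le CN^{-1}\eps^{-\beta}\qquad\text{for all }N\ge1.
\]
\end{lemma}

\begin{proof}
Write $a\preceq b$ if $a\le C\eps^{-\beta}b$, with $C$ independent of $N$, $z$ and time. The exponent may increase from line to line, but depends only on $\nu$.

First we prove a priori bounds. Suppose that $|P|\preceq1$ on $[t,T]$. For a unit vector $\xi$, let $(x,y,u,v)=(X,Y,U,V)X(t)^{-1}\xi$, and let $\|u\|$ be the norm in $L^2(t,T)$. The two differential equations in (\ref{fr}) and $y(T)=Hx(T)$ give $\sup(|x|+|y|)\preceq1+\|u\|$. By (\ref{imen}),
\[
\eps\|u\|^2\le\im\xi^*y(t)\preceq1+\|u\|.
\]
Hence $\|u\|\preceq1$, and $|x|,|y|\preceq1$. Since $u=-\cR^{-1}(B'y+\bar B'P\bar Ax)$, also $|u|,|v|\preceq1$. In particular $|S(t)|\preceq1$. Gronwall's inequality in (\ref{P}), whose kernel does not depend on $z$, then gives $|P|\preceq1$ on the next window. After $\nu$ rounds the bounds hold on $[0,T]$.

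The same argument, with (\ref{dfr}), (\ref{den}) and (\ref{dP}), gives $|P_k|,|X_k^l|,|Y_k^l|,|U_k^l|,|V_k^l|\preceq1$. Here each round covers $d$ indices, and $\nu d\ge N$. By (\ref{ric}) and (\ref{P}), $S$ and $P$ have Lipschitz constants $\preceq1$. The same then holds for $x,y,u,v,\dot x,\dot y$.

Next fix $l$. In this paragraph $(X,Y,U,V)(s)$ denotes the frame multiplied on the right by $X(t_l)^{-1}$. By the Lipschitz bounds, its values on the mesh satisfy the recursions for $X_k^l$ and $Y_k^l$, with $P(t_{k+1})$ in place of $P_{k+1}$, up to errors $\preceq\delta^2$. They satisfy the last equation of (\ref{dfr}), modified in the same way, up to an error $\preceq\delta$. Put
\[
D_k=(X_k^l)'Y(t_k)-(Y_k^l)'X(t_k).
\]
Then $D_N=0$ and $D_l=S(t_l)-S_l$. On substituting the recursions, the terms containing $Q$ and $R+z$ cancel, and
\[
\big|D_k-D_{k+1}-\delta(V_k^l)'\big(P(t_{k+1})-P_{k+1}\big)V(t_k)\big|\preceq\delta^2 .
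\]
Summing over $k$ gives
\begin{equation}\label{e1}
|S_l-S(t_l)|\preceq\delta+\max_{k>l}|P_k-P(t_k)|.
\end{equation}

Finally, $|t_{k^+}-(t_k)^+|\le\delta$ and $|\hat A^k-e^{At_k}|\le C\delta$. Thus $P(t_k),S(t_k)$ satisfy (\ref{dP}) up to an error $\preceq\delta$. The discrete Gronwall inequality gives
\begin{equation}\label{e2}
|P_k-P(t_k)|\preceq\delta+\max_{l\ge k^+}|S_l-S(t_l)|.
\end{equation}
Starting from $S_N=S(T)$, apply (\ref{e2}) and (\ref{e1}) alternately $\nu$ times.
\end{proof}

The next lemma limits how fast $K_N$ can oscillate on the real axis.

\begin{lemma}\label{lem4}
The entries of $K_N$ are real rational functions, bounded at infinity, with a common denominator of degree at most $(2mN^2)^\nu$.
\end{lemma}

\begin{proof}
Fix $l<N$. For deterministic $x_l,u_l,\dots,u_{N-1}$, put $x_{k+1}=\hat Ax_k+\delta Bu_k$ and $v_k=\bar Ax_k+\bar Bu_k$. Consider the quadratic form
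\[
x_N'Hx_N+\delta\sum_{k=l}^{N-1}\big(x_k'Qx_k+u_k'(R+z)u_k+v_k'P_{k+1}v_k\big).
\]
Let $M_{11},M_{21},M_{22}$ be its blocks with respect to $x_l$ and $u$. Their entries are linear combinations, with real constant coefficients, of $1$, $z$ and the entries of $P_k$, $k>l$. On $\Cp$ we have $\im M_{22}\ge\delta\eps I$. Equations (\ref{dfr}) say that $u_k=U_k^lx_l$ is the stationary point in $u$. The transposed form of (\ref{den}) therefore gives
\[
S_l=M_{11}-M_{21}'M_{22}^{-1}M_{21}.
\]

Suppose that the $P_k$, $k\ge l_0$, are bounded at infinity and have a common denominator $\rho$ of degree at most $D$. For $l\ge l_0$ we have $M_{22}=\delta zI+O(1)$ at infinity, so $S_l$ is bounded there. By Cramer's rule it has the denominator $\rho\det(\rho M_{22})$, and $\deg\det(\rho M_{22})\le mN(D+1)$. Hence all $S_l$, $l\ge l_0$, have a common denominator of degree $D_1\le D+mN^2(D+1)$. Note that $D_1+1\le2mN^2(D+1)$.

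By (\ref{dP}), the $P_k$ with $k\ge l_0-d$ are affine functions of these $S_l$ with constant coefficients. So they are bounded at infinity and share this denominator. The $P_k$ with $k\ge N-d$ are constant, and $\nu$ rounds finish the proof.
\end{proof}

We can now describe the output of the scheme. No assumption on $\bar A$ is needed here.

\begin{theorem}\label{thm1}
\begin{enumerate}
\item[(i)] For almost every $\lambda\in\mathbb R$, every $x_0\in\mathbb R^n$ and every bounded continuous $F$,
\begin{equation}\label{law}
\lim_{M\to\infty}\frac1{\log M}\sum_{j=1}^M\frac1j\,F\big(x_0'K_{N_j}(\lambda)x_0\big)=\int F\,d\mathcal C_{x_0'K(\lambda)x_0}.
\end{equation}
\item[(ii)] Let $\gamma=1/(\beta+1)$. Whenever $K(\lambda)$ exists, the law of $x_0'K_N(\lambda+N^{-\gamma}\zeta)x_0$ converges weakly to $\mathcal C_{x_0'K(\lambda)x_0}$ as $N\to\infty$ through all integers.
\end{enumerate}
\end{theorem}

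\begin{proof}
Fix $x_0$, and put $f_N=x_0'K_Nx_0$ and $f=x_0'Kx_0$. The map $\kappa(y)=(y-i)/(y+i)$ is Lipschitz from the closed half-plane into the closed unit disc. By Poisson's formula, $\int\kappa^r\,d\mathcal C_\omega=\kappa(\omega)^r$. Trigonometric polynomials are dense on the circle, and the image of $\mathcal C_\omega$ has no atom at $\kappa(\infty)$. It therefore suffices to use the test functions $F=\kappa^r$, $r\ge1$.

Fix $r$ and a compact interval $\Lambda$. Put $\varphi_N=\kappa(f_N)^r$, $\varphi=\kappa(f)^r$ and $\eps_N=N^{-\gamma}$. By Lemma \ref{lem3},
\begin{equation}\label{close}
\sup_{\lambda\in\Lambda}|\varphi_N(\lambda+i\eps_N)-\varphi(\lambda+i\eps_N)|\le C\eps_N.
\end{equation}
The rational function $\varphi_N$ is bounded by $1$ on $\Cp$. Hence $E\varphi_N(\lambda+\eps_N\zeta)=\varphi_N(\lambda+i\eps_N)$, and (\ref{close}) proves (ii).

For (i), put $g_N(\lambda)=\varphi_N(\lambda)-\varphi_N(\lambda+i\eps_N)$. By (\ref{close}), we must show that the logarithmic averages of $g_{N_j}$ tend to zero almost everywhere on $\Lambda$. If $\psi\in L^1(\mathbb R)$ has bounded variation, then
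\[
\int\psi g_N=E\int\big(\psi(\lambda)-\psi(\lambda-\eps_N\zeta)\big)\varphi_N(\lambda)\,d\lambda .
\]
Since $\|\psi-\psi(\cdot-y)\|_1\le\min(2\|\psi\|_1,|y|\Var\psi)$ and $E|\zeta|^{1/2}<\infty$, it follows that
\begin{equation}\label{weak}
\Big|\int\psi g_N\Big|\le C\big(\eps_N\|\psi\|_1\Var\psi\big)^{1/2}.
\end{equation}

By Lemma \ref{lem4}, on $\mathbb R$ the function $\kappa(f_N)$ is constant or takes each value on the circle at most $(2mN^2)^\nu$ times. Thus $\Var g_N\le2\Var\varphi_N\le CN^{2\nu}$. Taking $\psi=1_\Lambda\overline{g_{N_k}}$ in (\ref{weak}), we obtain
\[
\Big|\int_\Lambda g_{N_j}\overline{g_{N_k}}\Big|\le C2^{\nu k-\gamma j/2}\le C2^{-\gamma j/4}\qquad\text{for }j\ge4\nu k/\gamma.
\]
For the remaining pairs we use $|g_N|\le2$. This gives, for $M\ge2$,
\[
\int_\Lambda\Big|\sum_{j\le M}\frac{g_{N_j}}j\Big|^2
\le C\sum_{k\le M}\frac1k\sum_{k\le j\le4\nu k/\gamma}\frac1j+C\sum_{j\ge1}\sum_{k\le j}\frac{2^{-\gamma j/4}}{jk}\le C\log M.
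\]
The squared $L^2(\Lambda)$ norms of the logarithmic averages are therefore summable along $M_s=\lceil e^{s^2}\rceil$. So the averages tend to zero almost everywhere along $M_s$. They do so along all $M$, because $|g_N|\le2$ and $\log M_{s+1}/\log M_s\to1$.

Thus, for almost every $\lambda$, (\ref{law}) holds for all rational $x_0$. By polarization, the logarithmically weighted empirical laws of the matrices $K_{N_j}(\lambda)$ are tight. Under any limit point, the quadratic form at $x_0$ has the law $\mathcal C_{x_0'K(\lambda)x_0}$ for rational $x_0$, and hence for all $x_0$ by continuity. This proves (i).
\end{proof}

The third step is to show that zero width forces solvability. We say that a function on $\cI_j\times\Cp$ \emph{continues at $\lambda_0$} if, near $\cI_j\times\{\lambda_0\}$, it agrees with a holomorphic function of $(t,z)\in\mathbb C^2$ which is real for real arguments. The set of such $\lambda_0$ is open.

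\begin{lemma}\label{lem5}
Let $\det\bar A\ne0$. For almost every $\lambda_0$ with $\im K(\lambda_0)=0$, there is a frame at $\lambda_0$, and $K$ extends holomorphically to a neighbourhood of $\lambda_0$, with real values on the real axis.
\end{lemma}

\begin{proof}
Let $\cZ$ be the set of $\lambda$ for which $\im K(\lambda)=0$ and the conclusion of Lemma \ref{lem2}(iv) holds. For $\lambda\in\cZ$, the left side of (\ref{imen}) at $t=0$ tends to zero as $\eps\downarrow0$. Positivity and Fatou's lemma give
\begin{align}
\lim_{\eps\downarrow0}\im(X^*Y)(t,\lambda+i\eps)&=0\quad\text{for every }t,\label{z1}\\
\liminf_{\eps\downarrow0}\tr\im P(t,\lambda+i\eps)&=0\quad\text{for almost every }t.\label{z2}
\end{align}
Let $O_j$ be the open set of $\lambda_0$ at which $P,X,Y,U$ continue on $\cI_0,\dots,\cI_{j-1}$ and $\det X(t,\lambda_0)\ne0$ for $\max(T_j,h)\le t\le T$. Thus $O_0=\mathbb R$. We show that $O_{j+1}$ contains all but countably many points $\lambda_0$ of $\cZ\cap O_j$. We may assume that $\lambda_0$ is not isolated in $\cZ$.

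\emph{Step 1: $P$ continues on $\cI_j$ at each point of $O_j$.} On $\cI_0$, $P$ solves the linear equation $-\dot P=A'P+PA+Q+\bar A'P\bar A$ and does not depend on $z$. For $j\ge1$ and $t\in\cI_j$, the point $t+h$ lies in $\cI_{j-1}\cap[h,T]$, where $P$ and $S$ continue. By (\ref{P}), $\tilde P(t)=P(t)-e^{A'h}S(t+h)e^{Ah}$ satisfies
\[
-\dot{\tilde P}=A'\tilde P+\tilde PA+Q+\bar A'P(t)\bar A-e^{A'h}\big(Q+\bar A'P(t+h)\bar A\big)e^{Ah}.
\]
This is a linear equation for $\tilde P$ with holomorphic forcing. Its value at $T_j$ is an integral over $\cI_{j-1}$, so it is holomorphic in $z$. The claim follows.

\emph{Step 2: the zeros of $\Delta=\det\cR$.} For $t\in\cI_j$, $\Delta(t,\cdot)$ has no zero in $\Cp$. After discarding countably many $\lambda_0$, the function $\Delta(\cdot,\lambda_0)$ is therefore nonzero at both ends of $\cI_j$, and has finitely many zeros inside. Near each zero, the Weierstrass preparation theorem replaces $\Delta$ by a polynomial in $t$. Its distinct roots are locally holomorphic in $z$ and do not meet, except at isolated values of $z$.

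After discarding another countable set, each zero $(\tau_0,\lambda_0)$ thus has a neighbourhood in which $\{\Delta=0\}$ is a holomorphic graph $t=\tau(z)$. By conjugation symmetry, $\tau$ is real for real $z$. It is not constant, since $\Delta(\tau_0,\cdot)$ has no zero in $\Cp$. Discarding a third countable set, we may assume $(d\tau/dz)(\lambda_0)\ne0$ at every zero.

The graph is then also $z=\tau^{-1}(t)$. For real $t$ we have $|\cR(t,\tau^{-1}(t)+i\eps)^{-1}|\le1/\eps$. If the pole of $\cR^{-1}$ along the graph had order greater than one, its leading coefficient would vanish for real $t$, hence identically. So the pole is simple. Its residue in $z$ is nonnegative for real $t$, because $\im\cR^{-1}\le0$. Consequently
\[
\cR^{-1}=\frac{\Theta(t,z)}{t-\tau(z)},
\]
where $\Theta$ is holomorphic, and $\Theta_0(z)=\Theta(\tau(z),z)$ is real, symmetric and semidefinite for real $z$.

\emph{Step 3: $X,Y,U$ continue on $\cI_j$.} Put
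\[
Z=\begin{pmatrix}X\\Y\end{pmatrix},\qquad W=(\bar B'P\bar A,\ B'),\qquad J=\begin{pmatrix}0&I\\-I&0\end{pmatrix}.
\]
Then $U=-\cR^{-1}WZ$, and
\[
\dot Z=\begin{pmatrix}A&0\\-Q-\bar A'P\bar A&-A'\end{pmatrix}Z-JW'\cR^{-1}WZ .
\]
Away from the zeros of $\Delta(\cdot,\lambda_0)$ this system is holomorphic. It suffices to cross one zero $\tau_0$, assuming that $Z$ continues to its right.

The residue of the system is $\cN(z)=-J\Xi(z)$, where $\Xi=W_0'\Theta_0W_0$ and $W_0(z)=W(\tau(z),z)$. For real $z$, the matrix $\Xi$ is semidefinite and $\cN'\Xi+\Xi\cN=0$. Thus $e^{s\cN}$, $s\in\mathbb R$, preserves the form $\eta^*\Xi\eta$. This form does not vanish on an eigenvector of $\cN$ with nonzero eigenvalue. Hence all eigenvalues of $\cN(\lambda_0)$ have zero real part, and for $z$ near $\lambda_0$ no two eigenvalues differ by a nonzero integer.

A system with a simple pole and such a residue has a fundamental matrix $G(t,z)(t-\tau(z))^{\cN(z)}$, where $G$ is a convergent power series in $t-\tau(z)$ with constant term $I$ \cite[Chapter 4, Theorem 4.1]{CL}. The $k$th coefficient is obtained by inverting $k-\operatorname{ad}\cN(z)$, whose inverse is $O(1/k)$ uniformly near $\lambda_0$. So $G$ is jointly holomorphic, and it is real for real arguments. For $z\in\Cp$ near $\lambda_0$, the point $\tau(z)$ is not real. For all real $t$ near $\tau_0$ we therefore have, with the principal branch,
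\begin{equation}\label{frob}
Z(t,z)=G(t,z)(t-\tau(z))^{\cN(z)}Z_0(z).
\end{equation}
Evaluation at a point $t>\tau_0$ shows that $Z_0$ is holomorphic near $\lambda_0$ and real for real $z$.

Fix $t_*<\tau_0$ close to $\tau_0$. By (\ref{frob}), $Z(t_*,\cdot)$ extends holomorphically from $\Cp$ across $\lambda_0$, possibly with nonreal values. Let $\lambda\in\cZ$ be close to $\lambda_0$. Then $\im(X^*Y)(t_*,\lambda+i\eps)$ is smooth in $\eps$, so it is $O(\eps)$ by (\ref{z1}). By (\ref{imen}), $\int_{t_*}^T|U(t,\lambda+i\eps)|^2dt$ stays bounded. By Fatou's lemma, $U(\cdot,\lambda)$ is square integrable to the right of $\tau(\lambda)$.

On the other hand, put $s=\log(t-\tau(\lambda))$. Since $e^{s\cN(\lambda)}$ grows at most polynomially in $|s|$,
\[
(t-\tau(\lambda))U(t,\lambda)=-\Theta_0W_0e^{s\cN}Z_0+o(1)\qquad\text{as }t\downarrow\tau(\lambda).
\]
For each column $\eta$ of $Z_0(\lambda)$, semidefiniteness and invariance of the form give
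\[
|\Theta_0W_0e^{s\cN}\eta|^2\ge c\,|(e^{s\cN}\eta)^*\Xi e^{s\cN}\eta|=c\,|\eta^*\Xi\eta|.
\]
Square integrability forces $\eta^*\Xi\eta=0$, and hence $\Theta_0W_0\eta=0$. So the holomorphic function $\Theta_0W_0Z_0$ vanishes on $\cZ$ near $\lambda_0$, and therefore identically. It follows that $\cN Z_0=0$. Then $Z=GZ_0$ and $U=-\Theta WGZ_0/(t-\tau(z))$ are holomorphic near $(\tau_0,\lambda_0)$ and real for real arguments.

\emph{Step 4: $X(\cdot,\lambda_0)$ is invertible on $\cI_j\cap[h,T]$.} At $t=h$ this fails for at most countably many $\lambda_0$, since $\det X(h,\cdot)$ has no zero in $\Cp$. Suppose that $X(\tau,\lambda_0)\xi=0$ with $|\xi|=1$, $\tau\in\cI_j$ and $\tau>h$. Then $\tau<T_j$. Also $U\xi$ does not vanish identically on $[\tau,T]$, since $X(T)\xi\ne0$.

For small $\eps$, $z=\lambda_0+i\eps$ and $t\in[\tau,\tau+\eps]$, we thus have $\int_t^T|U\xi|^2\ge c$ and $|X(t,z)\xi|\le C\eps$. By (\ref{imen}), $\tr\im S(t,z)\ge c/\eps$. The first term of (\ref{P}) now gives
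\[
\tr\im P(s,z)\ge c/\eps\qquad\text{for }\tau-h\le s\le\tau-h+\eps.
\]
Fix $t$ with $\max(0,\tau-2h)<t<\tau-h$. For small $\eps$, this interval of length $\eps$ lies in $[t,t^+]$. Since $\bar A$ is invertible, the integral term of (\ref{P}) gives $\tr\im P(t,z)\ge c$. This contradicts (\ref{z2}).

By induction, $\cZ\setminus O_\nu$ is countable. At each point of $O_\nu$, the continued functions form a frame. Outside one more countable set $\det X(0,\lambda_0)\ne0$, and then $K=Y(0)X(0)^{-1}$ extends as claimed.
\end{proof}

We now state the second main result.

\begin{theorem}\label{thm2}
Let $\det\bar A\ne0$. For almost every $\lambda\in\mathbb R$ the following statements are equivalent:
\begin{enumerate}
\item[(a)] the D-FBSDEs (\ref{fb}) have a solution for every $x_0\in\mathbb R^n$;
\item[(b)] $\im K(\lambda)=0$;
\item[(c)] there is a frame at $\lambda$;
\item[(d)] the sequence $K_{N_j}(\lambda)$ converges;
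\item[(e)] the sequence $K_{N_j}(\lambda)$ is bounded.
\end{enumerate}
If they hold, the solution is unique and $K_{N_j}(\lambda)x_0\to p(0)$. If they fail, then for every $x_0$ outside the proper subspace $\ker\im K(\lambda)$, system (\ref{fb}) has no solution, the Cauchy law in (\ref{law}) has positive width, and the numbers $x_0'K_{N_j}(\lambda)x_0$ are dense in $\mathbb R$.
\end{theorem}

\begin{proof}
Lemma \ref{lem2}(iii) gives (a)$\Rightarrow$(b), and Lemma \ref{lem5} gives (b)$\Rightarrow$(c). Assume (c). If $X(0)\xi=0$ with $\xi\ne0$, then $U\xi\not\equiv0$, and Lemma \ref{lem2}(i) gives a nonzero solution with $x_0=0$. By Lemma \ref{lem2}(ii) this occurs for only countably many $\lambda$. Otherwise $X(0)$ is invertible, and (a) holds with a unique solution and $p(0)=Y(0)X(0)^{-1}x_0$. For the frame of Lemma \ref{lem5} this equals $K(\lambda)x_0$.

Next we prove (b)$\Rightarrow$(d). By Lemma \ref{lem5}, almost all $\lambda$ satisfying (b) are covered by countably many compact intervals $\Lambda$ on which $K$ is real and near which it is holomorphic. Use the notation of the proof of Theorem \ref{thm1}, with $r=1$. On $\Lambda$ we have $|\varphi|=|\varphi_N|=1$, and $\varphi-\varphi_N=-g_N+O(\eps_N)$ by (\ref{close}). Applying (\ref{weak}) with $\psi=1_\Lambda\bar\varphi$, we get
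\[
\int_\Lambda|\varphi_N-\varphi|^2=2\re\int_\Lambda\bar\varphi(\varphi-\varphi_N)\le CN^{-\gamma/2}.
\]
This is summable along $N_j$, so $f_{N_j}\to f$ almost everywhere on $\Lambda$. By polarization, $K_{N_j}(\lambda)\to K(\lambda)$ almost everywhere on $\Lambda$.

Clearly (d)$\Rightarrow$(e). If (b) fails and $x_0\notin\ker\im K(\lambda)$, then $x_0'\im K(\lambda)x_0>0$. By Lemma \ref{lem2}(iii) there is no solution. The limit law in (\ref{law}) has full support, so the sequence is dense and (e) fails.
\end{proof}

\begin{remark}
Condition (c) asks less than the hypothesis of \cite{MXZ} on $[0,T]$. It allows $S$ to have poles in $(0,h)$, and it allows $\cR$ to be singular as long as $U$ remains continuous.
\end{remark}

\section{Application to LQ Problems with State Transmission Delay}

We first show that the Cauchy alternative occurs on a set of positive control weights of positive measure.

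\begin{coro}
Let $dx=u\,dt+ax\,dw$ with $a\ne0$, let the cost be $E[\lambda\int_0^Tu^2dt-x(T)^2]$, and let $T>h$. For almost every $\lambda\in(0,T-h)$, system (\ref{dfb}) is uniquely solvable on every mesh, system (\ref{fb}) has no solution for $x_0\ne0$, and $K_{N_j}(\lambda)$ obeys (\ref{law}) with positive width.
\end{coro}

\begin{proof}
By Lemma \ref{lem2}(ii) and Theorem \ref{thm2}, it suffices to show that no frame exists. Given a frame, on $[h,T]$ we have
\[
\dot S=S^2/\lambda-a^2P,\qquad P(t)=S(t^+)+a^2\int_t^{t^+}P\,ds,\qquad S(T)=P(T)=-1.
\]
If $t_*$ were the largest zero of $P$ in $[h,T]$, then $S\le-1$ on $[t_*,T]$, and so $P(t_*)\le-1$. Hence $P<0$ and $S\le-1$ on $[h,T]$. It follows that $\frac d{dt}(1/S)\le-1/\lambda$. Then $1/S(h)\ge-1+(T-h)/\lambda>0$, a contradiction.
\end{proof}

In the second problem the dependence on the mesh is explicit.

\begin{coro}\label{cor2}
Let $dx=(x+u)dw$ and $T=h=1$, and let the cost be $E[\lambda\int_0^1u^2dt+x(1)^2]$ with $\lambda=-e^s$, $0<s<1$. Then
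\[
K(\lambda)=1-e^s\log\frac{e-e^s}{e^s-1}+i\pi e^s,
\]
and (\ref{fb}) has no solution for $x_0\ne0$. If $\theta_N=s/\log(1+1/N)$ is not an integer, then
\begin{equation}\label{cot}
K_N(\lambda)=\re K(\lambda)+\big(1+O(1/N)\big)\pi e^s\cot(\pi\theta_N)+O(1/N).
\end{equation}
For irrational $s$, the sequence $K_N(\lambda)$ has the law $\mathcal C_{K(\lambda)}$ in ordinary density. For $s=1/2$, it converges to $1-\frac12\sqrt e+\pi\sqrt e$ along even $N$, and to $1-\frac12\sqrt e-\pi\sqrt e$ along odd $N$.
\end{coro}

\begin{proof}
Here $P(t)=e^{1-t}$ and $P_k=(1+\delta)^{N-k}$. With $\eta=\log(1+\delta)$, equations (\ref{ric}) and (\ref{dS}) give
\[
K(z)=1+z\int_0^1\frac{e^y\,dy}{z+e^y}=1+z\log\frac{z+e}{z+1},\qquad
K_N(\lambda)=1+\lambda\delta\sum_{k=0}^{N-1}\frac1{1-e^{s-k\eta}}.
\]
The first formula gives $K(\lambda)$, and Lemma \ref{lem2}(iii) excludes a solution.

Write $1/(1-e^{-y})=1/y+\chi(y)$, where $\chi$ is smooth on $\mathbb R$. Then $\delta\sum_k\chi(k\eta-s)=\int_0^1\chi(y-s)dy+O(\delta)$. The reflection formula for the digamma function $\Psi$ gives
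\begin{align*}
\sum_{k=0}^{N-1}\frac1{k-\theta_N}&=\Psi(N-\theta_N)-\Psi(1+\theta_N)-\pi\cot(\pi\theta_N)\\
&=\log\frac{1-s}s-\pi\cot(\pi\theta_N)+O(\delta).
\end{align*}
The logarithm and the integral of $\chi$ add up to the principal value of the integral in $K(\lambda)$. Since $\delta/\eta=1+O(\delta)$, this proves (\ref{cot}).

Finally, $\theta_N=Ns+s/2+O(1/N)$. For irrational $s$ this is equidistributed modulo one, and $\cot(\pi\theta)$ is standard Cauchy when $\theta$ is uniform. For $s=1/2$ the cotangent tends to $1$ along even $N$ and to $-1$ along odd $N$.
\end{proof}

\begin{remark}
For $s=1/2$, mesh halving converges at first order, although the equation has no solution. Hence ``almost every $\lambda$'' cannot be replaced by ``every $\lambda$'' in Theorem \ref{thm1}(i) or Theorem \ref{thm2}.
\end{remark}

\section{Conclusions}

For Hamiltonian D-FBSDEs with positive delay and almost every shift of the control weight, mesh halving produces costs which follow a possibly degenerate Cauchy law in logarithmic density. When $\bar A$ is invertible, boundedness of the output already implies that the continuous equations are uniquely solvable and that the output converges to their initial costate.

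The proofs use the symmetry of the system and the finiteness of $T/h$. They do not cover the nonsymmetric equations of \cite{MXZ} or the case $h=0$. We also do not know whether logarithmic density can be replaced by ordinary density in general, or whether invertibility of $\bar A$ is needed for the equivalence of (a) and (d).

\section{Appendices}

This section proves Lemma \ref{lem2}. The solutions are built by superposing the responses to the increments of the noise.

\emph{Proof of (i).} For $0\le s\le t\le T$ define
\[
(\tilde X^s,\tilde U^s)(t)=
\begin{cases}
(e^{A(t-s)},\,0),&t<s^+,\\
(X,U)(t)\,X(s^+)^{-1}e^{A(s^+-s)},&t\ge s^+.
\end{cases}
\]
Put $\tilde V^s=\bar A\tilde X^s+\bar B\tilde U^s$. Let $\tilde Y^s$ solve
\[
\partial_t\tilde Y^s=-A'\tilde Y^s-Q\tilde X^s-\bar A'P\tilde V^s,\qquad\tilde Y^s(T)=H\tilde X^s(T).
\]
On $[s^+,T]$ we have $\tilde Y^s=YX(s^+)^{-1}e^{A(s^+-s)}$, so the algebraic equation in (\ref{fr}) holds there for these matrices. Integrating from $s^+$ down to $s$ and using (\ref{P}), we find $\tilde Y^s(s)=P(s)$.

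The linear Volterra equation
\[
\sigma(t)=V(t)\xi+\int_0^t\tilde V^s(t)\sigma(s)\,dw(s)
\]
has a bounded deterministic kernel, so Picard iteration gives an adapted square integrable solution. Define $q=P\sigma$ and
\[
(x,p,u)(t)=(X,Y,U)(t)\xi+\int_0^t(\tilde X^s,\tilde Y^s,\tilde U^s)(t)\,\sigma(s)\,dw(s).
\]
Then $\sigma=\bar Ax+\bar Bu$ and $p(T)=Hx(T)$. Since $\tilde X^s(s)=I$ and $\tilde Y^s(s)=P(s)$, the stochastic Fubini theorem gives the two differential equations in (\ref{fb}).

For $t<T$, only $s\le t-h$ contribute to $u(t)$, so $u\in\mathcal U$. Conditioning on $\mathcal F_{t-h}$ restricts the integrals for $p(t)$ and $\sigma(t)$ to the same range. There $t\ge s^+$, and the algebraic equation in (\ref{fr}) gives the last equation of (\ref{fb}).

\emph{Proof of (ii), discrete part.} By Lemma \ref{lem1}, each $\det\cR_k$ is a nonzero rational function. So for each $N$ the recursion is defined at all but finitely many $\lambda$. For $1\le l\le k$ put
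\[
(\tilde X_k^l,\tilde U_k^l)=
\begin{cases}
(\hat A^{k-l},\,0),&k<l^+,\\
(X_k^{l^+},U_k^{l^+})\hat A^{l^+-l},&k\ge l^+.
\end{cases}
\]
Put $\tilde V_k^l=\bar A\tilde X_k^l+\bar B\tilde U_k^l$, and define $\tilde Y_k^l$ by the first line of (\ref{dfr}). By (\ref{dP}), $\tilde Y_l^l=P_l$. Define recursively $\sigma_k=\bar Ax_k+\bar Bu_k$ and
\[
(x_k,p_k,u_k)=(X_k^0,Y_k^0,U_k^0)x_0+\sum_{l=1}^k(\tilde X_k^l,\tilde Y_k^l,\tilde U_k^l)\,\sigma_{l-1}\Delta w_{l-1}.
\]
Then $q_k=P_{k+1}\sigma_k$, and the recursions in (\ref{dfb}) hold term by term. Only $l\le k-d$ contribute to $u_k$ and to the conditional expectation given $\mathcal G_{k-d}$. For these $l$ the second line of (\ref{dfr}) applies. This gives a solution with $p_0=S_0x_0$.

For a solution at $\lambda$ and a solution $(\check x,\check u)$ at $\check\lambda$, summation by parts gives
\[
\check x_0^*p_0=E\Big[\check x_N^*Hx_N+\delta\sum_k\big(\check x_k^*Qx_k+\check u_k^*(R+\lambda)u_k\big)\Big].
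\]
If both initial states vanish, exchanging the two solutions yields $(\lambda-\check\lambda)E\sum_k\check u_k^*u_k=0$. The control space is separable, so uniqueness fails for only countably many $\lambda$.

\emph{Proof of (ii), continuous part, and of (iii).} We use the standard operator representation of an LQ problem \cite{YZ,NYZZ}. For $(x_0,u)\in\mathbb C^n\times\mathcal U$, solve the forward and then the backward equation in (\ref{fb}). The linear map
\[
(x_0,u)\mapsto\big(p(0),\ Ru+E[B'p+\bar B'q|\mathcal F_{\cdot-h}]\big)
\]
is bounded on $\mathbb C^n\times\mathcal U$. By It\^o's formula its sesquilinear form is
\[
E\Big[\check x(T)^*Hx(T)+\int_0^T(\check x^*Qx+\check u^*Ru)dt\Big],
\]
so it is self-adjoint. Write it as $(K_\infty x_0+\mathcal B^*u,\ \mathcal Bx_0+\mathcal Mu)$. System (\ref{fb}) is equivalent to $(\mathcal M+z)u=-\mathcal Bx_0$. Since $\mathcal U$ is separable, $\mathcal M$ has at most countably many eigenvalues. This proves (ii).

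For $z\in\Cp$ the unique solution is $u_z=-(\mathcal M+z)^{-1}\mathcal Bx_0$. By (i) and Lemma \ref{lem1},
\[
K(z)=K_\infty-\mathcal B^*(\mathcal M+z)^{-1}\mathcal B,\qquad x_0^*\im K(z)x_0=\eps\|u_z\|^2.
\]
If $u_\lambda$ is a solution at $\lambda$, then $u_z=(\mathcal M+z)^{-1}(\mathcal M+\lambda)u_\lambda$. Hence $\|u_z\|\le\|u_\lambda\|$, which proves (iii).

\emph{Proof of (iv).} By (i),
\[
X(t)X(0)^{-1}x_0=Ex(t)=e^{At}x_0+\int_0^te^{A(t-s)}B\,Eu_z(s)\,ds.
\]
Up to constants, the entries of $X(t)X(0)^{-1}$ are thus matrix elements of $(\mathcal M+z)^{-1}$. By polarization they are of bounded type. Taking $t=T$ shows that $X(0)^{-1}$ is of bounded type. Hence so are $X(t)$ and $V(t)=(\bar A-\bar B\cR^{-1}L)X(t)$, for each $t$.

If $\det\bar A\ne0$, the last assertion of Lemma \ref{lem1} shows that $\det V(t,\cdot)\not\equiv0$. So for each $t$, $V(t,\lambda+i0)$ is finite and invertible for almost every $\lambda$. The set of such $(t,\lambda)$ is Borel, and Fubini's theorem gives (iv). \qed

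\begin{thebibliography}{99}
\bibitem{AW} M. Aizenman and S. Warzel, On the ubiquity of the Cauchy distribution in spectral problems, \emph{Probab. Theory Related Fields} 163 (2015); arXiv:1312.7769.
\bibitem{BZ} C. Bender and J. Zhang, Time discretization and Markovian iteration for coupled FBSDEs, \emph{Ann. Appl. Probab.} 18 (2008).
\bibitem{BM} D. Bowman and J. Mc Laughlin, Asymptotics and sequential closures of continued fractions and generalizations, arXiv:0709.1909.
\bibitem{BP} S. V. Breimesser and D. B. Pearson, Asymptotic value distribution for solutions of the Schr\"odinger equation, \emph{Math. Phys. Anal. Geom.} 3 (2000).
\bibitem{CL} E. A. Coddington and N. Levinson, \emph{Theory of Ordinary Differential Equations}, McGraw-Hill, 1955.
\bibitem{Duren} P. L. Duren, \emph{Theory of $H^p$ Spaces}, Academic Press, 1970.
\bibitem{JW} G. Jing and P. Wang, Eigenvalues of stochastic Hamiltonian systems with boundary conditions and its application, arXiv:2101.00572.
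\bibitem{LP} M. T. Lacey and W. Philipp, A note on the almost sure central limit theorem, \emph{Statist. Probab. Lett.} 9 (1990).
\bibitem{Letac} G. Letac, Which functions preserve Cauchy laws?, \emph{Proc. Amer. Math. Soc.} 67 (1977).
\bibitem{MXZ} T. Ma, J. Xu and H. Zhang, A new approach for solving delayed forward and backward stochastic differential equations, arXiv:2008.03488.
\bibitem{NYZZ} Y.-H. Ni, C. K.-F. Yiu, H. Zhang and J.-F. Zhang, Delayed optimal control of stochastic LQ problem, arXiv:1703.01927.
\bibitem{Peng} S. Peng, Problem of eigenvalues of stochastic Hamiltonian systems with boundary conditions, \emph{Stochastic Process. Appl.} 88 (2000).
\bibitem{Remling} C. Remling, The absolutely continuous spectrum of Jacobi matrices, \emph{Ann. of Math.} 174 (2011); arXiv:0706.1101.
\bibitem{YZ} J. Yong and X. Y. Zhou, \emph{Stochastic Controls: Hamiltonian Systems and HJB Equations}, Springer, 1999.
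\bibitem{ZLXF} H. Zhang, L. Li, J. Xu and M. Fu, Linear quadratic regulation and stabilization of discrete-time systems with delay and multiplicative noise, \emph{IEEE Trans. Automat. Control} 60 (2015).
\bibitem{ZX} H. Zhang and J. Xu, Control for It\^o stochastic systems with input delay, \emph{IEEE Trans. Automat. Control} 62 (2017).
\bibitem{XZ} X. Zhang, Convergence and sharp rates for adaptive time discretization of fully coupled forward--backward SDEs, arXiv:2612.34219.
\end{thebibliography}

\end{document}
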